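\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{Bounds for Certifying Optimal $k$-sparse GLMs\\ that Converge Linearly at a Universal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound certifies optimal $k$-sparse generalized linear models (GLMs) by computing a perspective lower bound at each node. The linear rates known for first-order methods on this task depend on error-bound constants of the $n\times p$ design matrix. We remove this dependence in two ways.
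First, for every design, one batch of $O(k\log(ep/k))$ matrix--vector products, shared by all nodes, and $O(\kappa\log(1/\epsilon))$ further products per node give, with high probability, a valid bound that is at least the perspective bound minus $\epsilon$. Here $\kappa$ is the curvature ratio of the loss, which is $1$ for least squares. We prove that approximating either the perspective bound itself or the integer optimum takes exponentially more products. The work between products in this first result is not polynomial.
Second, if the response carries Gaussian noise, a polynomial-time method attains the same rate with a dual certificate, still for every design. For least squares with standardized columns, $p\ge n$, and a bounded ratio of $\ell_1$ budget to noise level, every node of depth at most $\sqrt n$ is solved to high accuracy in nearly linear time $\tO(np)$. The reason is that noise makes the sublevel sets of the relaxation narrow in Gaussian width, however small the level.
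\end{abstract}

\section{Introduction}

A sparse generalized linear model (GLM) is certified to be optimal by a branch-and-bound (BnB) search. Each node of the search needs a lower bound, and the perspective relaxation is the usual source of one. Liu, Lodi and Shafiee~\cite{LLS} solve this relaxation with proximal methods whose main cost is multiplication by the design matrix $X$. They ask for lower bounds that converge linearly under this kind of access.

Their rates, like other rates derived from error bounds, involve a quadratic growth constant. That constant changes from node to node and has no useful a priori estimate. The ridge penalty does not supply one, because the perspective regularizer is not strongly convex. The difficulty is greatest for highly correlated features, which are a main reason for wanting an exact solution. General high-accuracy solvers avoid such constants, but their running times are superlinear in the size of a square design. This leads to the following question.

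\begin{tcolorbox}[colback=blue!5!white,colframe=gray!75!black,title=Central Research Question]
\emph{Can each pass over the data shrink the error of a node bound by a fixed factor, regardless of how the design matrix is conditioned?}
\end{tcolorbox}

For the perspective bound on worst-case data, a method that makes a few matrix--vector products per pass cannot do so. Two features of the application change the answer. BnB can use any valid bound that is at least as strong as the perspective bound, and regression data contain noise. Our contributions are as follows.

\begin{enumerate}[label=$\diamond$]
\item \emph{A Universal Rate on All Instances:} After one sketch of $X$ with $O(k\log(ep/k))$ rows, every node needs only $O(\kappa\log(1/\epsilon))$ products to obtain a number between its perspective bound minus $\epsilon$ and its integer optimum (Theorem~\ref{thm:sandwich}). This result counts products only. Its subproblem is a sparse regression on the sketch, which is NP-hard in general.

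\item \emph{Geometry under Noise:} For every design and every convex regularizer with compact domain, Gaussian noise in the response bounds the squared Gaussian width of the $\Delta$-sublevel set by a multiple of $\Delta$. The multiple is essentially the degrees of freedom of the estimator, for any $\Delta>0$ (Theorem~\ref{thm:width}).

\item \emph{Nearly Linear Time:} Under such noise the relaxation itself is solved at a universal rate, with a dual certificate (Theorem~\ref{thm:noisy}). For least squares with $p\ge n$, a node costs $\tO((1+\rho)^4np)$ operations, where $\rho$ is the per-sample ratio of $\ell_1$ budget to noise. This holds for all nodes of depth at most $\sqrt n$ at once (Theorem~\ref{thm:time}).

\item \emph{Limits:} Already for $k=1$, the perspective bound and the integer optimum each need $\epsilon^{-\Omega(1)}$ products in the worst case. The dependence on $k$ in Theorem~\ref{thm:sandwich} is optimal up to the logarithm (Theorem~\ref{thm:lower}).
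\end{enumerate}

\noindent\textbf{\emph{Relation to~\cite{LLS}.}}
We use the composite formulation of that paper and its routine for evaluating the regularizer. We do not use its convergence theory. Its dual quadratic decay inequality can fail at fractional nodes; see Remark~\ref{rem:decay}.

\subsection{Related Works}

\paragraph{Lower Bounds in BnB.}
First-order node solvers are developed in~\cite{HMS,LSL,LLS}, and GPU implementations of the search in~\cite{LL,LMM}. Chubanov~\cite{Chu} showed that one can find a fractional solution of a linear system, or prove that it has no binary solution, without deciding the relaxation. Theorem~\ref{thm:sandwich} exploits the same freedom to save matrix--vector products.

\paragraph{Linear Convergence and Smoothed Analysis.}
Linear rates for proximal and conditional gradient methods rest on error bounds~\cite{DL}, pyramidal widths~\cite{LJ}, or strict complementarity~\cite{Gar}. Pyramidal widths remain exponentially small for random polytopes~\cite{RS}. Cortild and Cartis~\cite{CC} obtain smoothed linear rates under Wishart perturbations. In our model only the response is random and $X$ may be degenerate. Interior-point methods need no growth constant. They take matrix multiplication time for separable convex programs~\cite{LSZ}, and $\tO(np+n^{2.5})$ time for linear programs with $n$ equations and $p$ variables~\cite{vdB}. We know of no earlier nearly linear high-accuracy bound for arbitrary designs, even for the $\ell_1$-constrained lasso with a noisy response.

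\paragraph{Sketching.}
With a convex subproblem, our iteration is a damped form of the iterative Hessian sketch of Pilanci and Wainwright~\cite{PW}. Their sketch size is the squared width of a transformed tangent cone, which for sparse regression is controlled by restricted eigenvalues. We replace the cone by sublevel sets and control them through the noise. One-shot sketches for sparse regression~\cite{Mai} have size polynomial in $1/\epsilon$.

\paragraph{Tools from Statistics.}
Competing with a nonconvex class by moving into its convex hull is the idea of the star estimator~\cite{Aud}. The variance term in our potential function comes from $Q$-aggregation~\cite{DRZ}. Degrees of freedom go back to Stein~\cite{Ste}, and their fluctuations are studied in~\cite{BZ}. Chatterjee~\cite{Cha} relates the risk of constrained least squares to widths localized at the true mean. We need widths localized at the random optimizer, far below the statistical scale.

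\paragraph{Matrix--Vector Complexity.}
Recent methods for matrix games improve the exponent of $1/\epsilon$ over first-order rates~\cite{KOS}. Our Lemma~\ref{lem:inverse} adapts the random-matrix argument of Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} to value estimation with two-sided products.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_j$ for the columns of $X\in\R^{n\times p}$. The vectors $\xi,\xi'$ are independent standard Gaussians in $\R^n$. The Gaussian width of a set $\mathcal A$ is $w(\mathcal A)=\E\sup_{u\in\mathcal A}u^\top\xi'$. The letter $C$ denotes absolute constants.

A \emph{product} is a multiplication of one vector by $X$ or $X^\top$. A \emph{pass} is one sweep over $X$, so a batch of products takes one pass. Running times count arithmetic operations, and $\tO$ hides polylogarithmic factors, including those in the accuracy and the failure probability.

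\subsection{Sketching Background}
A \emph{Gaussian sketch} $\Pi\in\R^{m\times n}$ has independent $N(0,1/m)$ entries. A \emph{fast sketch} pads a vector to a power of two $n'<2n$, flips its signs at random, applies the orthonormal Hadamard transform, samples $m$ coordinates independently, and scales them by $\sqrt{n'/m}$. It satisfies $\|\Pi\|_F^2=n'$, and $\Pi X$ is formed in $O(np\log(2n)+mp)$ operations. We use the following known facts.

\begin{lemma}[\cite{Gor,LMPV} for Gaussian sketches, \cite{ORS} for fast sketches]\label{lem:sketch}
Let $\mathcal A\subset\R^n$ be symmetric and contained in the ball of radius $r$ about $0$, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_{u\in\mathcal A}\big|\|\Pi u\|^2-\|u\|^2\big|\le\eta r^2,
\]
provided that $\Pi$ is Gaussian with $m\ge C\eta^{-2}\big(w(\mathcal A)^2/r^2+\log(2/\delta)\big)$, or that $\Pi$ is fast with $m\ge C\eta^{-2}\big(1+w(\mathcal A)^2/r^2\big)\log^2(2/\delta)\log^4(2n)$.
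\end{lemma}

\subsection{Nodes and Their Relaxations}
Given a convex differentiable loss $F$, an integer $1\le k\le p$, and $\lambda,M>0$, the $k$-sparse GLM is
\[
\min\{F(X\beta)+\lambda\|\beta\|^2:\ \|\beta\|_\infty\le M,\ \|\beta\|_0\le k\}.
\]
A node $\N$ consists of disjoint sets $\mathcal J_0,\mathcal J_1$ of excluded and included features, with $|\mathcal J_1|\le k$. Its depth is $|\mathcal J_0|+|\mathcal J_1|$. Its integer points are
\[
\mathcal S_\N=\{\beta:\ \|\beta\|_\infty\le M,\ \beta_{\mathcal J_0}=0,\ |\mathrm{supp}(\beta)\cup\mathcal J_1|\le k\}.
\]
With the convention $0/0=0$, its perspective regularizer is
\[
G(\beta)=\inf_{z\in[0,1]^p}\Big\{\lambda\sum_j\beta_j^2/z_j:\ \sum_jz_j\le k,\ |\beta_j|\le Mz_j,\ z_{\mathcal J_0}=0,\ z_{\mathcal J_1}=1\Big\}.
\]
The function $G$ is closed and convex, has compact domain, and can be evaluated in log-linear time~\cite[Section~4]{LLS}. It equals $\lambda\|\beta\|^2$ on $\mathcal S_\N$. Put
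\[
\Phi(\beta)=F(X\beta)+G(\beta),\qquad P_\N=\min\Phi,\qquad \OPT_\N=\min_{\mathcal S_\N}\Phi .
\]
Thus $P_\N\le\OPT_\N$. Every $\beta\in\dom G$ has $\|\beta\|_1\le kM$, so the set $X\dom G$ has diameter at most
\[
R:=2kM\max_j\|x_j\|.
\]
Accuracies are taken in the range $0<\epsilon\le R^2/2$. The following assumption is in force throughout.

\begin{assumption}\label{ass:F}
For all $v,v'\in\{X\beta:\|\beta\|_1\le kM\}$,
\[
\tfrac1{2\kappa}\|v'-v\|^2\le F(v')-F(v)-\nabla F(v)^\top(v'-v)\le\tfrac12\|v'-v\|^2 .
\]
\end{assumption}

This concerns the loss as a function of the fitted values and does not involve the singular values of $X$. For least squares, $F(v)=\frac12\|v-y\|^2$ and $\kappa=1$. For four times the logistic loss, $\kappa\le\exp(kM\max_{ij}|X_{ij}|)$.

\subsection{Fenchel Duality}
The dual objective is $\Psi(\zeta)=-F^*(-\zeta)-G^*(X^\top\zeta)\le P_\N$. At $\zeta=-\nabla F(v)$ it equals
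\begin{equation}\label{eq:dual}
\Psi(\zeta)=\min_\beta\big\{F(v)+\nabla F(v)^\top(X\beta-v)+G(\beta)\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item For any $a\in\R^p$, the function $a^\top\beta+G(\beta)$ has a minimizer in $\mathcal S_\N$, which is found by one sort. We call it an \emph{atom}.
\item The atom $\beta^0$ for $a=X^\top\nabla F(0)$ satisfies $\Phi(\beta^0)-\Psi(-\nabla F(0))\le R^2/2$.
\item If $\Phi(\beta)-P_\N\le\Delta$ with $0<\Delta\le R^2/2$, then $\Phi(\beta)-\Psi(-\nabla F(X\beta))\le R\sqrt{2\Delta}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:basic} contains the proof.

\begin{remark}\label{rem:decay}
The square root in (iii) is necessary. Take least squares at the root with $X=I_2$, $y=(\frac32,\frac32)$, $k=1$, $M=2$ and $\lambda=\frac12$. Then $G(\beta)=\frac12\|\beta\|_1^2$ for $\|\beta\|_1\le2$. For $0\le t\le\frac12$, the point $\beta=(\frac12-t,\frac12+t)$ induces $\zeta=(1+t,1-t)$, and
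\[
\Phi(\beta)=\tfrac32+t^2,\qquad\Psi(\zeta)=\tfrac32-t-\tfrac32t^2 .
\]
So the dual objective decays linearly from its maximizer, contrary to the dual value bounds in Theorems~3.5 and~3.9 of~\cite{LLS}.
\end{remark}

\section{A Sketched Framework with a Universal Rate}

\subsection{The Iteration}
The dual bound~\eqref{eq:dual} discards the curvature of $F$. Algorithm~\ref{alg} restores part of it from the stored matrix $\Pi X$. It takes a \emph{search set} $\mathcal C$, which is $\mathcal S_\N$ in this section and $\dom G$ in the next. A round uses two products, $X^\top\zeta^t$ and $X\gamma^t$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Sketched iteration at a node $\N$}\label{alg}
\KwData{sketched design $\Pi X$, search set $\mathcal C$}
Set $\theta\gets1/(4\kappa)$ and $V_0\gets0$, and take $\beta^0$ from Lemma~\ref{lem:basic}\;
\For{$t=0,1,2,\dots$}{
$v^t\gets X\beta^t$, \quad $\zeta^t\gets-\nabla F(v^t)$\;
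$Q_t(\beta):=F(v^t)-(X^\top\zeta^t)^\top(\beta-\beta^t)+\theta\|\Pi X(\beta-\beta^t)\|^2+G(\beta)$\;
$\gamma^t\gets$ a minimizer of $Q_t$ over $\mathcal C$\;
$\beta^{t+1}\gets(1-\theta)\beta^t+\theta\gamma^t$, \quad $V_{t+1}\gets(1-\theta)\big(V_t+\theta\|X\gamma^t-v^t\|^2\big)$\;
}
\end{algorithm}

\subsection{A Bound between the Relaxation and the Optimum}
With $\mathcal C=\mathcal S_\N$, the iterate is an average of sparse models and $V_t$ is the variance of their fitted values. A small sketch is accurate on differences of sparse models. The iterate becomes dense and depends on the sketch, but the resulting error is controlled by $V_t$. We therefore report
\[
B_{-1}=\Psi(-\nabla F(0)),\qquad B_t=\max\big\{B_{t-1},\ Q_t(\gamma^t)-\theta V_t/16\big\}.
\]

\begin{theorem}\label{thm:sandwich}
Let $X$ be arbitrary and let $\Pi$ be Gaussian with $m\ge C\big(k\log(ep/k)+\log(2/\delta)\big)$. With probability at least $1-\delta$, the following holds simultaneously for all nodes, all $\lambda$ and $M$, and all losses satisfying Assumption~\ref{ass:F}. Algorithm~\ref{alg} with $\mathcal C=\mathcal S_\N$ satisfies
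\[
P_\N-\frac{R^2}2\Big(1-\frac1{8\kappa}\Big)^t\ \le\ B_t\ \le\ \OPT_\N\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Appendix~\ref{app:sandwich} contains the proof. Suppose that BnB prunes a node once its bound is within $\epsilon$ of the incumbent value $U$. Then every node with $P_\N\ge U$ is pruned after $O(\kappa\log(R^2/\epsilon))$ products. A search that visits $N$ nodes uses
\[
O\big(k\log(ep/k)+\log(2/\delta)+N\kappa\log(R^2/\epsilon)\big)
\]
products in total.

Line~5 is a $k$-sparse ridge regression with a linear term and only $m$ rows. It does not access $X$, but enumeration takes $p^{O(k)}$ time. The next section obtains a convex subproblem in exchange for a larger sketch.

\section{Efficient Implementation for Noisy Responses}

\begin{assumption}\label{ass:noise}
Up to a constant, $F(v)=F_0(v)-\sigma\xi^\top v$, where $\sigma>0$ and $X,F_0,k,\lambda,M$ do not depend on $\xi$.
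\end{assumption}

For least squares this says that $y=\mu+\sigma\xi$. The mean $\mu$ is arbitrary, so it need not come from a sparse or a linear model, and it may include other noise independent of $\xi$. The algorithm perturbs nothing and solves the problem for the observed $y$.

\subsection{Geometry of the Sublevel Sets}
Fix a node. For $x\in\R^n$, let $v(x)$ be the unique optimal value of $X\beta$ when the loss is $F_0(v)-x^\top v$. Define
\[
\df(s)=\frac1s\,\E\big[\xi^\top v(s\xi)\big],\qquad d=\sup_{s\ge\sigma}\df(s).
\]
For least squares, $\df(s)$ is the usual degrees of freedom at noise level $s$. Since $\df(s)\le w(X\dom G)/s$, every node satisfies
\begin{equation}\label{eq:d}
d\le\rho\sqrt{2n\log(2p)},\qquad\text{where }\ \rho:=\frac{kM\max_j\|x_j\|}{\sigma\sqrt n}.
\end{equation}
If the columns are standardized to norm $\sqrt n$, then $\rho=kM/\sigma$. The random sets of interest are
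\[
\mathcal L_\Delta=\{X\beta:\ \Phi(\beta)\le P_\N+\Delta\}.
\]

\begin{theorem}\label{thm:width}
Under Assumption~\ref{ass:noise}, fix $\Delta>0$ and $\delta\in(0,1)$, and put $\nu=13\big(d+\kappa\log(2/\delta)\big)$. With probability at least $1-\delta$ over $\xi$,
\[
w(\mathcal L_\Delta)\le\sqrt{2\nu\Delta}.
\]
\end{theorem}

Appendix~\ref{app:width} contains the proof. The set $\mathcal L_\Delta$ has radius at most $\sqrt{2\kappa\Delta}$, so the theorem says that a sketch sees it as a set of dimension about $\nu$. The number $\nu$ does not grow as $\Delta\to0$. Its logarithmic dependence on $\delta$ will allow a union bound over nodes.

\subsection{Convergence of the Duality Gap}
Set
\[
T=\lceil16\kappa\log(R^2/\epsilon)\rceil,\qquad\Delta_t=\frac{R^2}2\Big(1-\frac1{8\kappa}\Big)^t .
\]
From now on $\mathcal C=\dom G$, and line~5 is solved only to additive accuracy $\iota=\Delta_T/8$. Note that $\log(R^2/\iota)=O(\log(R^2/\epsilon))$.

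\begin{theorem}\label{thm:noisy}
Under Assumption~\ref{ass:noise}, fix a node and let $\Pi$ be an independent Gaussian sketch with $m\ge C\kappa^4\big(d+\log(4T/\delta)\big)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\Phi(\beta^t)-\Psi(\zeta^t)\le R^2\exp\big(-t/(16\kappa)\big)\qquad\text{for }0\le t\le T .
\end{equation}
The same holds for a fast sketch if $m$ is larger by the factor $\log^2(4T/\delta)\log^4(2n)$.
\end{theorem}

Appendix~\ref{app:noisy} contains the proof. The bound $\Psi(\zeta^t)$ is valid for every outcome of $\xi$ and $\Pi$, so randomness affects only the running time. One need not know $d$: if the gap exceeds $\epsilon$ after $T$ rounds, restart with twice as many rows.

The proofs of Theorems~\ref{thm:width} and~\ref{thm:noisy} apply to any closed convex $G$ with compact domain containing $0$, provided that $R$ bounds the diameter of $X\dom G$ and Assumption~\ref{ass:F} holds on that set. This includes $\ell_1$, group-norm and nuclear-norm constraints.

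\subsection{Running Time inside Branch-and-Bound}
The subproblem has an $m$-dimensional dual, which a cutting-plane method solves without any condition on $\Pi X$.

\begin{lemma}\label{lem:sub}
For a fast sketch, line~5 can be solved to accuracy $\iota$ in $\tO(pm^2+m^4)$ operations.
\end{lemma}

By~\eqref{eq:d}, $m^2$ is of order $\rho^2n$ up to logarithms. For bounded $\rho$ and $p\ge n$, the whole subproblem therefore costs about as much as reading $X$.

\begin{theorem}\label{thm:time}
Consider least squares with $y=\mu+\sigma\xi$, where $X$ and $\mu$ are arbitrary, and fix a depth $D\ge1$. With probability at least $1-\delta$ over $\xi$, the following holds for all nodes of depth at most $D$ at once. A primal--dual pair with gap at most $\epsilon$ is found in an expected $O(\log(R^2/\epsilon))$ passes and an expected
\[
\tO\big(np+p\,\bar m^2+\bar m^4\big)\ \text{ operations},\qquad\bar m=\rho\sqrt n+D .
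\]
The expectations are over the algorithm's own randomness. In particular, if $p\ge n$ and $D\le\sqrt n$, the cost per node is $\tO\big((1+\rho)^4np\big)$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:time}. Since the event covers all nodes of the given depth, the branching rule may depend on the data in any way.

\section{Limits}

\subsection{Can Either Endpoint Be Computed as Cheaply?}
Consider least squares at the root node. An algorithm is given all data except $X$, accesses $X$ through adaptive products, and has unlimited computing power. It must succeed with probability at least $2/3$ on every instance with $n\le q+1$, $p\le2q$, $\|y\|\le2$ and $\max_j\|x_j\|\le2$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $q$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $k=M=1$ and $\lambda=\frac12$, estimating $P_\N$ within $q^{-26}$ takes at least $q$ products.
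\item For $k=M=1$ and $\lambda=\frac12$, estimating $\OPT_\N$ within $q^{-1/2}$ takes $\Omega(q/\log q)$ products.
\item For $k=q$, $M=q^3$ and $\lambda=q^{-24}$, finding a number in $[P_\N-q^{-37},\OPT_\N]$ takes at least $k$ products.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof; the exponents are not optimized. In the setting of (i) and (ii), Theorem~\ref{thm:sandwich} finds a number in $[P_\N-q^{-26},\OPT_\N]$ with $O(\log q)$ products. Part (i) also shows that no worst-case linear rate for the relaxation, counted in products, can depend only on $k,\lambda,M,\|y\|$ and the column norms.

\subsection{Is One Atom per Pass Enough under Noise?}
Conditional gradient and greedy methods add one atom per pass. They cannot match Theorem~\ref{thm:time}, even if they reoptimize over all atoms found.

\begin{proposition}\label{prop:greedy}
Consider least squares at the root with $X/\sqrt n$ square and orthogonal, $y=\xi$, $k=M=1$ and $\lambda=\frac12$, so that $\rho=1$. With probability $1-o(1)$, every combination of at most $\sqrt n/(8\log n)$ atoms has $\Phi(\beta)\ge P_\N+\sqrt n/4$.
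\end{proposition}

This is also proved in Appendix~\ref{app:lower}.

\section{Conclusion}
Node bounds as strong as the perspective bound can converge at a rate that depends only on the curvature of the loss. On worst-case data this is possible because the bound may exceed the relaxation value. With Gaussian noise in the response it holds for the relaxation itself, and it gives nearly linear time for every design when $p\ge n$ and $\rho$ is bounded.

These are complexity results. The constants are not tuned and we report no experiments. Theorem~\ref{thm:sandwich} covers binary labels, but Assumption~\ref{ass:noise} does not. We also do not know whether the product count of Theorem~\ref{thm:sandwich} can be attained in polynomial time on worst-case data.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
We first record an inequality used several times. Let $\beta,\gamma\in\dom G$, $v=X\beta$, $u=X(\gamma-\beta)$ and $\alpha\in[0,1]$. Assumption~\ref{ass:F} and the convexity of $G$ give
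\begin{equation}\label{eq:step}
\Phi\big(\beta+\alpha(\gamma-\beta)\big)\le(1-\alpha)\Phi(\beta)+\alpha\big[F(v)+\nabla F(v)^\top u+G(\gamma)\big]+\tfrac{\alpha^2}2\|u\|^2 .
\end{equation}

(i) For fixed $z$, substitute $\beta_j=z_jb_j$. The minimum over $\beta$ is $\sum_jz_j\min_{|b|\le M}(a_jb+\lambda b^2)$, a linear function of $z$ with nonpositive coefficients. It is minimized by setting $z_j=1$ on $\mathcal J_1$ and on up to $k-|\mathcal J_1|$ free indices with the smallest coefficients.

(ii) By~\eqref{eq:dual}, the difference equals $F(X\beta^0)-F(0)-\nabla F(0)^\top X\beta^0\le R^2/2$.

(iii) Let $\Gamma$ be the gap, and let $\gamma$ attain~\eqref{eq:dual} at $v=X\beta$. Then~\eqref{eq:step} gives $P_\N\le\Phi(\beta)-\alpha\Gamma+\alpha^2R^2/2$. Hence $\Gamma\le\Delta/\alpha+\alpha R^2/2$. Take $\alpha=\sqrt{2\Delta}/R$. \qed

\section{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}
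\emph{The sketch event.} Apply Lemma~\ref{lem:sketch} to the unit ball of each subspace spanned by $\min(2k,p)$ columns of $X$. Each ball has squared width at most $2k$, and there are at most $(ep/k)^{2k}$ of them. Write $\chi(u)=\|\Pi u\|^2-\|u\|^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rip}
|\chi(X\beta)|\le\tfrac1{32}\|X\beta\|^2\qquad\text{whenever }\|\beta\|_0\le2k .
\end{equation}
This event involves only $X$, $k$ and $\Pi$. The rest of the proof is deterministic.

\emph{Error at a dense iterate.} By induction, $v^t=\sum_i\pi_ia_i$, where $\pi$ is a probability vector and $a_i\in X\mathcal S_\N$. The update of $V_t$ is the variance formula for a mixture, so
\[
V_t=\sum_i\pi_i\|a_i-v^t\|^2=\tfrac12\sum_{i,j}\pi_i\pi_j\|a_i-a_j\|^2 .
\]
Like every quadratic form, $\chi$ satisfies
\[
\chi(a-v^t)=\sum_i\pi_i\chi(a-a_i)-\tfrac12\sum_{i,j}\pi_i\pi_j\chi(a_i-a_j).
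\]
If $a\in X\mathcal S_\N$, then~\eqref{eq:rip} applies to every term on the right. Also $\sum_i\pi_i\|a-a_i\|^2=\|a-v^t\|^2+V_t$. Therefore
\begin{equation}\label{eq:var}
|\chi(u)|\le\tfrac1{32}\|u\|^2+\tfrac1{16}V_t\qquad\text{for all }u\in X\mathcal S_\N-v^t .
\end{equation}

\emph{Validity.} Let $\beta\in\mathcal S_\N$ and $u=X\beta-v^t$. By~\eqref{eq:var}, Assumption~\ref{ass:F} and $\frac{33}{32}\theta\le\frac1{2\kappa}$,
\[
Q_t(\beta)-\tfrac\theta{16}V_t\le F(v^t)+\nabla F(v^t)^\top u+\tfrac{33}{32}\theta\|u\|^2+G(\beta)\le\Phi(\beta).
\]
Minimizing over $\beta$, and using $B_{-1}\le P_\N$, gives $B_t\le\OPT_\N$ for all $t$.

\emph{Progress.} If $\Phi(\beta^s)<B_s$ for some $s\le t$, then $B_t\ge B_s>P_\N$ and we are done. Otherwise define, for $s\le t$,
\[
E_s=\Phi(\beta^s)-B_s+\tfrac\theta4V_s\ \ge\ \tfrac\theta4V_s .
\]
Fix $s<t$ and put $u=X\gamma^s-v^s$. By the definition of $B_s$ and~\eqref{eq:var},
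\[
F(v^s)+\nabla F(v^s)^\top u+G(\gamma^s)=Q_s(\gamma^s)-\theta\|\Pi u\|^2\le B_s+\tfrac\theta8V_s-\tfrac{31}{32}\theta\|u\|^2 .
\]
Insert this into~\eqref{eq:step} with $\alpha=\theta$. Using $V_{s+1}\le(1-\theta)V_s+\theta\|u\|^2$ and $B_{s+1}\ge B_s$, we obtain
\[
E_{s+1}\le(1-\theta)E_s+\tfrac{\theta^2}8V_s+\theta^2\big(\tfrac12+\tfrac14-\tfrac{31}{32}\big)\|u\|^2\le\big(1-\tfrac\theta2\big)E_s .
\]
Finally, $E_0\le R^2/2$ by Lemma~\ref{lem:basic}(ii), and $P_\N-B_t\le E_t$. \qed

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}
Define
\[
H(x)=\max_\beta\{x^\top X\beta-F_0(X\beta)-G(\beta)\}.
\]
This is the conjugate of a closed $(1/\kappa)$-strongly convex function of $v=X\beta$. Hence $H$ is convex and $\nabla H(x)=v(x)$ is $\kappa$-Lipschitz. Gaussian integration by parts gives $\df(s)=\E\tr\nabla^2H(s\xi)$.

\emph{Step 1: from width to a Laplacian.} Put $s=\sqrt{2\Delta/\nu}$ and
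\[
\bar H(x)=\int_0^1\E\,H(x+s\sqrt\tau\,\xi')\,d\tau .
\]
The Hessian of $\bar H$ is the convolution of the bounded function $\nabla^2H$ with a probability density. So $\bar H$ is $C^2$ and $0\preceq\nabla^2\bar H\preceq\kappa I$. The heat equation gives
\[
\E\,H(x+s\xi')-H(x)=\tfrac{s^2}2\tr\nabla^2\bar H(x).
\]
At $x=\sigma\xi$, each $v\in\mathcal L_\Delta$ comes from a $\Delta$-optimal point in the definition of $H(x)$. Thus $H(x+s\xi')\ge H(x)-\Delta+s\,v^\top\xi'$. Take the supremum over $v$ and then the expectation over $\xi'$:
\[
w(\mathcal L_\Delta)\le\frac\Delta s+\frac s2\tr\nabla^2\bar H(\sigma\xi).
\]
It therefore suffices to show that $\tr\nabla^2\bar H(\sigma\xi)\le\nu$ with probability at least $1-\delta$.

\emph{Step 2: normalization.} Let
\[
f(x)=\frac{\bar H(\sigma x)-\bar H(0)-\sigma\nabla\bar H(0)^\top x}{\kappa\sigma^2}.
\]
Then $f\ge0=f(0)$, $0\preceq\nabla^2f\preceq I$, and $\kappa\nabla^2f(x)=\nabla^2\bar H(\sigma x)$. A nonnegative function with $1$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is $1$-Lipschitz. By convexity and integration by parts,
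\[
\E f(2\xi)\le\E\big[2\xi^\top\nabla f(2\xi)\big]=4\,\E\tr\nabla^2f(2\xi)=\frac4\kappa\int_0^1\df\big(\sqrt{4\sigma^2+s^2\tau}\big)\,d\tau\le\frac{4d}\kappa .
\]
The variable $Z=\sqrt{f(2\xi)/2}$ is $1$-Lipschitz in $\xi$, and $(\E Z)^2\le2d/\kappa$. Put $\ell=\log(2/\delta)$. Gaussian concentration gives $Z\le\E Z+\sqrt{2\ell}$ with probability at least $1-\delta/2$. On that event,
\begin{equation}\label{eq:f2}
f(2\xi)=2Z^2\le8d/\kappa+8\ell .
\end{equation}

\emph{Step 3: a change of variables.} The map $x\mapsto x+\nabla f(x)$ is a $C^1$ diffeomorphism of $\R^n$, being the gradient of a strongly convex $C^2$ function. Integrating the Gaussian density through it gives
\[
1=\E\Big[\det\big(I+\nabla^2f(\xi)\big)\exp\big(-\xi^\top\nabla f(\xi)-\tfrac12\|\nabla f(\xi)\|^2\big)\Big].
\]
Since $1+a\ge2^a$ on $[0,1]$, the determinant is at least $2^{\tr\nabla^2f(\xi)}$. Moreover, $\xi^\top\nabla f(\xi)\le f(2\xi)-f(\xi)$ and $\frac12\|\nabla f(\xi)\|^2\le f(\xi)$. Hence
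\[
\E\big[2^{\tr\nabla^2f(\xi)}e^{-f(2\xi)}\big]\le1 .
\]
By Markov's inequality, $(\log2)\tr\nabla^2f(\xi)\le f(2\xi)+\ell$ with probability at least $1-\delta/2$. Combined with~\eqref{eq:f2}, this gives
\[
\tr\nabla^2\bar H(\sigma\xi)\le\frac{8d+9\kappa\ell}{\log2}\le\nu
\]
with probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
Let $\mathcal A_t=\mathcal L_{2\Delta_t}-\mathcal L_{2\Delta_t}$, and let $\beta^\star$ minimize $\Phi$.

\begin{lemma}\label{lem:det}
Suppose that for every $t<T$,
\begin{equation}\label{eq:good}
\big|\|\Pi u\|^2-\|u\|^2\big|\le\theta\Delta_t/2\qquad\text{for all }u\in\mathcal A_t .
\end{equation}
Then~\eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
We prove by induction that $\Phi(\beta^t)-P_\N\le\Delta_t$. The case $t=0$ follows from Lemma~\ref{lem:basic}(ii).

Assume the claim for some $t<T$. Then $X\beta^\star-v^t\in\mathcal A_t$. By~\eqref{eq:good}, Assumption~\ref{ass:F} and $\theta\le1/(2\kappa)$,
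\[
Q_t(\gamma^t)\le Q_t(\beta^\star)+\iota\le P_\N+\theta^2\Delta_t/2+\Delta_t/8\le P_\N+\Delta_t/4 .
\]
Put $u=X(\gamma^t-\beta^t)$ and $\varphi(\alpha)=\Phi(\beta^t+\alpha(\gamma^t-\beta^t))-P_\N$ for $\alpha\in[0,\theta]$. A finite closed convex function on an interval is continuous, so $\varphi$ is continuous.

Suppose that $\varphi(\alpha)\le2\Delta_t$. Then $\alpha u\in\mathcal A_t$, and~\eqref{eq:good} gives
\[
\tfrac{\alpha^2}2\|u\|^2\le\alpha\theta\|\Pi u\|^2+\theta\Delta_t/4 .
\]
Inequality~\eqref{eq:step} now yields
\[
\varphi(\alpha)\le(1-\alpha)\Delta_t+\alpha\big(Q_t(\gamma^t)-P_\N\big)+\tfrac\theta4\Delta_t\le\big(1-\tfrac{3\alpha}4+\tfrac\theta4\big)\Delta_t<2\Delta_t .
\]
So $\varphi$ never equals $2\Delta_t$. Since $\varphi(0)\le\Delta_t$, it stays below that value on $[0,\theta]$. At $\alpha=\theta$ the last display gives $\varphi(\theta)\le(1-\theta/2)\Delta_t=\Delta_{t+1}$, which completes the induction.

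By Lemma~\ref{lem:basic}(iii), the gap at round $t$ is at most $R\sqrt{2\Delta_t}\le R^2e^{-t/(16\kappa)}$.
\end{proof}

It remains to verify~\eqref{eq:good}. The levels $\Delta_t$ do not depend on $\xi$. Apply Theorem~\ref{thm:width} to each level $2\Delta_t$, $t<T$, with failure probability $\delta/(2T)$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:widths}
w(\mathcal A_t)\le4\sqrt{\nu\Delta_t}\qquad\text{for all }t<T,
\end{equation}
where $\nu=13(d+\kappa\log(4T/\delta))$.

Optimality of $\beta^\star$ and Assumption~\ref{ass:F} give $\Phi(\beta)-P_\N\ge\|X(\beta-\beta^\star)\|^2/(2\kappa)$. So $\mathcal A_t$ lies in the ball of radius $r_t=4\sqrt{\kappa\Delta_t}$, and $w(\mathcal A_t)^2/r_t^2\le\nu/\kappa$.

Condition on $\xi$. Apply Lemma~\ref{lem:sketch} to each $\mathcal A_t$ with $\eta=1/(128\kappa^2)$ and failure probability $\delta/(2T)$. The stated values of $m$ suffice, and $\eta r_t^2=\theta\Delta_t/2$. This proves~\eqref{eq:good}. \qed

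\section{Proofs of Lemma~\ref{lem:sub} and Theorem~\ref{thm:time}}\label{app:time}
We use Vaidya's deterministic cutting-plane method~\cite{Vai} in the following form. Given values and subgradients of a convex function on a cube in $\R^m$, it makes $O(m\log(2m/\alpha))$ queries and $\tO(m^4)$ further operations. The best queried value exceeds the minimum by at most $\alpha$ times the range of the function on the cube.

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Up to a constant, $Q_t(\beta)=\theta\|r(\beta)\|^2+g(\beta)$, where
\[
r(\beta)=\Pi X(\beta-\beta^t),\qquad g(\beta)=G(\beta)-(X^\top\zeta^t)^\top\beta .
\]
On $\dom G$ we have $\|r(\beta)\|\le R':=\sqrt{2n}\,R$. By convex duality, the optimal value is $-\min h$, where
\[
h(\omega)=\frac{\|\omega\|^2}{4\theta}-\min_\beta\{\omega^\top r(\beta)+g(\beta)\},\qquad\omega\in\R^m .
\]
By Lemma~\ref{lem:basic}(i), a value and a subgradient of $h$ are obtained from an atom in $\tO(mp)$ operations.

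Run Vaidya's method on the cube $[-R',R']^m$ with $\alpha=\iota/(6\kappa mR'^2)$. Let $b_1,\dots,b_L$ be the atoms found, so $L=\tO(m)$. Define $h'$ like $h$, with the inner minimum restricted to these atoms. The minimizers of $h$ and $h'$ have norm at most $2\theta R'$, so they lie in the cube. The range of $h'$ on the cube is at most $3\kappa mR'^2$.

Every answer given during the run is also correct for $h'$. The method is deterministic, so its guarantee applies to $h'$. At the best query $\omega$,
\[
\min h\le h(\omega)=h'(\omega)\le\min h'+\iota/2 .
\]
By duality again, $-\min h'$ is the minimum of
\[
\theta\Big\|\sum_i\pi_ir(b_i)\Big\|^2+\sum_i\pi_ig(b_i)
\]
over probability vectors $\pi\in\R^L$. The numbers $g(b_i)$ differ by at most $2\sqrt m\,R'^2$, since each atom is optimal at a point of the cube. An interior-point method~\cite{NN} therefore solves this quadratic program to accuracy $\iota/2$ in $\tO(m^4)$ operations. As $g$ is convex, $\sum_i\pi_ib_i$ is $\iota$-optimal for $Q_t$.
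\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are at most $(2p+1)^D$ nodes of depth at most $D$. Apply Theorem~\ref{thm:width} and~\eqref{eq:d} to each node and each of the $T$ levels. With probability at least $1-\delta$, the bound~\eqref{eq:widths} holds at all these nodes with
\[
\nu=13\Big(\rho\sqrt{2n\log(2p)}+D\log(2p+1)+\log(2T/\delta)\Big)=\tO(\bar m).
\]
Fix such an outcome of $\xi$ and any such node. Draw a new fast sketch with $m=\lceil C\nu\log^2(4T)\log^4(2n)\rceil$ rows. By Lemma~\ref{lem:sketch}, condition~\eqref{eq:good} holds for all $t<T$ with probability at least $1/2$. In that case Lemma~\ref{lem:det} gives a gap of at most $\epsilon$ after $T$ rounds.

The gap is computable, so we repeat with independent sketches until it is at most $\epsilon$. The expected number of attempts is at most two. An attempt uses one pass to form $\Pi X$ and $O(T)$ further passes. By Lemma~\ref{lem:sub} it costs $\tO(np+pm^2+m^4)$ operations.
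\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:greedy}}\label{app:lower}
At the root with $k=M=1$ and $\lambda=\frac12$, the Cauchy--Schwarz inequality gives $G(\beta)=\frac12\|\beta\|_1^2$ on $\dom G=\{\|\beta\|_1\le1\}$.

Let $A\in\R^{q\times q}$ and $c\in\R^q$ have independent standard Gaussian entries. For $t>0$,
\begin{equation}\label{eq:gauss}
\Pr\big(\|A^{-1}\|\ge1/t\big)\le q^{3/2}t,\qquad\Pr\big(\|A^{-1}c\|\le t\|A^{-1}\|\ \big|\ A\big)\le t .
\end{equation}
For the first bound, $\|A^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others, and each distance is distributed as $|N(0,1)|$. For the second, project $c$ on the top right singular vector of $A^{-1}$. In particular, with probability $1-o(1)$,
\begin{equation}\label{eq:typ}
\|A^{-1}\|\le q^2\quad\text{and}\quad\|c\|\le q .
\end{equation}

\begin{lemma}\label{lem:inverse}
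An algorithm that is given $c$ and makes at most $q-1$ products with $A$ or $A^\top$ estimates $S=\|A^{-1}c\|^2$ within $q^{-12}$ with probability $o(1)$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $q-1$ queries with unit vectors.

\emph{One scalar stays hidden.} We claim that $A=A_0+g\,ab^\top$, where $A_0$ is singular, $a$ and $b$ are unit vectors, and $g\sim N(0,1)$ is independent of $(c,A_0,a,b)$ and the transcript jointly. For $q=1$ take $A_0=0$. For $q>1$, suppose that the first query is $Av$; the other case is symmetric. Put $u=Av/\|Av\|$ and reveal $A^\top u$ as well. In orthonormal bases beginning with $u$ and $v$,
\[
A=\begin{pmatrix}\|Av\|&r^\top\\0&A'\end{pmatrix}.
\]
Here $r$ is known, and $A'$ is a standard Gaussian matrix independent of everything revealed. Each later product can be answered with one product with $A'$ or its transpose. The claim follows by induction, since making $A'$ singular makes $A$ singular.

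\emph{The answer depends on that scalar.} The determinant of $A$ is proportional to $g$, and its adjugate is affine in $g$. Hence $A^{-1}c=x+z/g$, where $x$ and $z$ are functions of $(c,A_0,a,b)$. Also $\|A^{-1}\|\ge1/|g|$.

Put $t=q^{-5}$, let $g'$ be an independent copy of $g$, and define
\[
\mathcal E=\{\|z\|\le t,\ |g'|\ge t,\ \|x+z/g'\|\le q^3\}.
\]
This event is independent of the event $\{t\le|g|\le2t\}$, whose probability is at least $t/2$. On their intersection, $\|A^{-1}\|\ge1/(2t)$ and $\|A^{-1}c\|\le q^3+2\le2q^3$. By~\eqref{eq:gauss},
\[
\Pr(\mathcal E)\cdot t/2\le2q^{3/2}t\cdot4q^3t,
\]
so $\Pr(\mathcal E)=o(1)$. The vector $x+z/g'$ has the law of $A^{-1}c$. By~\eqref{eq:typ}, the last two conditions in $\mathcal E$ hold with probability $1-o(1)$. Therefore $\|z\|>q^{-5}$ with probability $1-o(1)$.

\emph{Conclusion.} Condition on everything except $g$, with $\|z\|>q^{-5}$. The output is then fixed. The quadratic $s\mapsto\|x+sz\|^2$ has leading coefficient greater than $q^{-10}$, so it lies within $q^{-12}$ of the output on a set of length at most $3/q$. The variable $1/g$ has bounded density, which finishes the proof.
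\end{proof}

The random instances below satisfy the norm bounds of Theorem~\ref{thm:lower} with probability $1-o(1)$. In each of them, a product with $X$ or $X^\top$ needs one product with $A$ or $A^\top$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Put $\tau=q^{-7}$, $y=e_1$ and
\[
X=\begin{pmatrix}\mathbf 1^\top+\tau c^\top&\mathbf 1^\top-\tau c^\top\\A^\top/\sqrt q&-A^\top/\sqrt q\end{pmatrix}.
\]
For $\beta=(\beta',\beta'')$, write $s=\mathbf 1^\top\beta$ and $u=\beta'-\beta''$. Since $\|\beta\|_1\ge|s|$,
\[
\Phi(\beta)\ge\tfrac12\big[(1-s-\tau c^\top u)^2+\|A^\top u\|^2/q+s^2\big].
\]
The right side has minimum $1/(4+2\tau^2qS)$, attained at
\[
s=1/(2+\tau^2qS),\qquad u=s\tau q(AA^\top)^{-1}c .
\]
Under~\eqref{eq:typ} we have $\|u\|_1\le s\tau q^{13/2}\le s\le1$. So some $\beta\ge0$ with $\|\beta\|_1=s$ realizes this pair, and equality holds for it. Hence $P_\N=1/(4+2q^{-13}S)$, with $S\le q^6$. An estimate of $P_\N$ within $q^{-26}$ gives $S$ within $O(q^{-13})$. Apply Lemma~\ref{lem:inverse}.
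\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $y=e_1$, and let $X$ consist of the row $\mathbf 1^\top$ above $A/\sqrt q$. With $a_j=\|Ae_j\|^2/q$, a one-variable minimization gives
\[
\OPT_\N=\frac12-\frac1{2(2+\min_ja_j)} .
\]
Put $\tau=\sqrt{\log q/q}$. Under $\mathbb P_0$ the rows of $A$ are independent $N(0,I)$. Under $\mathbb P_j$ they are independent $N(0,I-10\tau e_je_j^\top)$. Chi-square tail bounds show that, with probability $1-o(1)$, $\min_ia_i\ge1-3\tau$ under $\mathbb P_0$ and $a_j\le1-9\tau$ under $\mathbb P_j$. The two ranges of $\OPT_\N$ are at least $\tau/3>2q^{-1/2}$ apart. So the transcript laws of a successful algorithm under $\mathbb P_0$ and $\mathbb P_j$ have total variation distance at least $1/3-o(1)$, for every $j$.

We bound their Kullback--Leibler divergence one query at a time. Let $U$ and $V$ be the spans of the earlier queries to $A^\top$ and to $A$. We may take each new query to be a unit vector orthogonal to the earlier ones on its side. Write $e_j=f_j+h_j$ with $f_j\in V$ and $h_j\perp V$.

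Rotate the rows using a basis adapted to $U$. Given the past, the rows indexed by $U^\perp$ are independent, and each is known only on $V$. Under $\mathbb P_0$, the unknown part of such a row $r$ is standard Gaussian on $V^\perp$. Under $\mathbb P_j$, it has law
\[
N\big(-\tau'(r^\top f_j)h_j,\ I-\tau'h_jh_j^\top\big),\qquad\tau'=\frac{10\tau}{1-10\tau\|f_j\|^2}\le20\tau .
\]
A query $A^\top u$ therefore adds at most $C\tau^2\big((u^\top Af_j)^2+1\big)$ to the divergence. A query $Av$ adds at most $C\tau^2\big(v_j^2\|A\|^2+qv_j^4\big)$. In both cases the sum over $j$ is at most $C\tau^2(\|A\|^2+q)$, and $\E\|A\|^2\le Cq$ under $\mathbb P_0$.

By the chain rule, after $L$ products the transcript laws satisfy $\frac1q\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le CL\tau^2$. Pinsker's inequality forces $L=\Omega(q/\log q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take $X=A/\sqrt q$ and $y=c/\sqrt q$. Since $k=p$, the relaxation is exact. Under~\eqref{eq:typ}, the ridge solution has norm at most $\|A^{-1}c\|\le M$. Hence
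\[
P_\N=\OPT_\N=\lambda\,c^\top(AA^\top+2\lambda qI)^{-1}c ,
\]
and $|P_\N/\lambda-S|\le2\lambda q\|A^{-1}\|^4\|c\|^2\le2q^{-13}$. A number in the required interval thus gives $S$ within $3q^{-13}$. Apply Lemma~\ref{lem:inverse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
The vector $g=X^\top\xi/\sqrt n$ is standard Gaussian. For $\|\beta\|_1\le1$,
\[
\Phi(\beta)-\Phi(0)=-\sqrt n\,g^\top\beta+\tfrac n2\|\beta\|^2+\tfrac12\|\beta\|_1^2 .
\]
With probability $1-o(1)$, both $\|g\|_\infty^2\le4\log n$ and $\|g\|_1\ge3n/4$. A combination of $t$ atoms has at most $t$ nonzero entries, so the display is at least $-t\|g\|_\infty^2/2\ge-2t\log n$. This is at least $-\sqrt n/4$ for $t\le\sqrt n/(8\log n)$. At $\beta=\mathrm{sign}(g)/n$ the display equals $1-\|g\|_1/\sqrt n$, which is at most $-\sqrt n/2$ for $n\ge16$.
\end{proof}

\end{document}
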